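# Clustering by regression level sets: the level-integrated minimax rate over Hölder classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $(X,Y)$ take values in $[0,1]^d\times[-1,1]$, $d\ge2$, with a design density bounded above and below and a $\beta$-Hölder regression function $r$. The clusters at level $t$ are the connected components of $\{r>t\}$. The error of a clustering is the total volume of the symmetric differences between matched clusters. Without any gradient, margin, shape or separation condition, we prove that the minimax error, integrated over $t$, has exact order $(\log n)(\log n/n)^{\beta/(2\beta+d)}$. Given an upper bound on $\beta$, a plug-in estimator with a data-driven bandwidth attains this rate. The same rate holds for Hölder densities on the cube.

We then let the level be chosen from the data, in a small window of length proportional to $n^{-a}$, where $0\le a<\beta/(2\beta+d)$. A transition occurs at $a=(\beta-d)/(2\beta+d)$. In wider windows, the logarithms disappear and the number of clusters can be recovered. In narrower windows, no choice of level improves on the minimax order of a random choice, and the number of clusters cannot be recovered uniformly.

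**Key-words and phrases:** Regression function, Level set, Clustering, Plug-in estimator, Minimax rate.

## 1 Introduction

This paper is about estimating the connected components of the level sets of a regression function. Let $(X,Y)$ be a random pair with values in $Q\times[-1,1]$, where $Q=[0,1]^d$ and $d\ge 2$. Set
$$r(x)=\mathbb E[Y\mid X=x],\qquad \mathcal L(t)=\{x\in Q: r(x)>t\}.$$
Following Hartigan [13], we call the connected components of $\mathcal L(t)$ the *clusters* at level $t$. We write $\mathcal C(t)$ for their family and $N(t)$ for their number. Given $n$ independent copies of $(X,Y)$ and an estimator $\hat r$ of $r$, the plug-in estimator of $\mathcal C(t)$ is the family of components of $\{\hat r>t\}$.

Estimation of the set $\mathcal L(t)$ as a whole is well understood. See Cadre [5] and Rigollet and Vert [18] for densities, and Cavalier [6] for regression. Our starting point is the work of Laloë and Servien [14]. They bound the expected volume of the symmetric difference for a kernel plug-in estimator, assuming that $\nabla r$ does not vanish at the level. They propose using the estimated components for clustering, on the evidence of a simulation, and they leave the choice of bandwidth open. Their criterion does not control the clusters, since a bridge of negligible volume can merge two large components.

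Existing results on clusters mostly concern densities, and they are of two kinds.

Results of the first kind assume that the level is regular or that the clusters are separated. Under such conditions, Cuevas, Febrero and Fraiman [9] and Biau, Cadre and Pelletier [3] estimate the number of clusters, and Bobrowski, Mukherjee and Taylor [4] estimate the homology. Rinaldo and Wasserman [19], Steinwart [20], and Bariletto and Walker [1] obtain rates under margin, thickness, separation or related regularity conditions.

Results of the second kind concern the heights at which clusters merge. See Chaudhuri and Dasgupta [8], Eldridge, Belkin and Wang [11], and Wang, Lu and Rinaldo [23]. The last two are the closest to the present work. They yield the accuracy
$$\varepsilon_n=(\log n/n)^{\beta/(2\beta+d)}$$
for the merge heights of $\beta$-Hölder densities, but they do not determine how much volume is assigned to a wrong cluster.

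We measure this volume by applying the criterion of [14] cluster by cluster. A *clustering* is an at most countable family of disjoint Borel subsets of $Q$. With $\lambda$ the Lebesgue measure, set
$$D(\mathcal A,\mathcal B)=\lambda\Big(\bigcup\mathcal A\Big)+\lambda\Big(\bigcup\mathcal B\Big)-2\sup_\pi\sum_{(A,B)\in\pi}\lambda(A\cap B),$$
where $\pi$ ranges over one-to-one partial matchings between $\mathcal A$ and $\mathcal B$. Thus a matched pair costs $\lambda(A\triangle B)$, and an unmatched cluster costs its volume. Up to normalization, this is the distance in measure studied by Chacón [7]. It satisfies
$$\lambda\Big(\bigcup\mathcal A\ \triangle\ \bigcup\mathcal B\Big)\le D(\mathcal A,\mathcal B)\le2 .$$

Smoothness alone gives no uniform rate at a prescribed level, because the constant functions $t$ and $t+1/n$ cannot be told apart. We therefore either integrate over the level or allow the level to move slightly.

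Our main result is that the integrated minimax error has exact order $\varepsilon_n\log n$. To our knowledge, this is the first minimax rate for the misclustered volume that assumes nothing about $r$ beyond smoothness. We also determine the minimax rate when the level is selected from the data in a window of polynomial size, except at one critical size.

Section 2 states the main results. Section 3 gives an error bound that can be computed from a finite sample. Section 4 contains the proofs.

## 2 Main results

For $\beta>0$ and $\ell=\lceil\beta\rceil-1$, define
$$\|g\|_\beta=\max_{|\alpha|\le\ell}\sup_Q|\partial^\alpha g|+\max_{|\alpha|=\ell}\ \sup_{x\ne y}\frac{|\partial^\alpha g(x)-\partial^\alpha g(y)|}{\|x-y\|^{\beta-\ell}} .$$
Fix $0<f_0\le1\le f_1$. We denote by $\mathcal P(\beta,L)$ the set of laws of $(X,Y)$ on $Q\times[-1,1]$ that satisfy the following assumptions.

**A1** $X$ has a density $f$ with $f_0\le f\le f_1$ on $Q$.

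**A2** $\|r\|_\beta\le L$.

Procedures may be randomized. We write $a_n\asymp b_n$ if $a_n/b_n$ stays between two positive constants for large $n$.

### 2.1 General estimator of $r$

Let $v_t(x)$ be the volume of the cluster containing $x$ at level $t$, with $v_t(x)=0$ if $r(x)\le t$. For $0<\rho\le1$, set
$$\Lambda_\rho=1+d\log(1/\rho),\qquad \Psi_\rho(t)=\int_Q\min\Big\{\log\frac1{v_t(x)},\ \Lambda_\rho\Big\}\,dx .$$
The function $\Psi_\rho$ is a truncated entropy of the clustering. It is nondecreasing, with values in $[0,\Lambda_\rho]$. The next result, which is deterministic, shows that its increments control the error.

**Theorem 2.1** *Let $r$ and $\hat r$ be continuous on $Q$, with $\sup_Q|\hat r-r|\le\varepsilon$. Assume that $|r(x)-r(y)|\le\varepsilon$ whenever $\|x-y\|_\infty\le\rho$. Then, for every $t$, the plug-in clusters $\hat{\mathcal C}(t)$ satisfy*
$$D\big(\hat{\mathcal C}(t),\mathcal C(t)\big)\le2\big\{\Psi_\rho(t+2\varepsilon)-\Psi_\rho(t-2\varepsilon)\big\}.$$
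*Consequently,*
$$\int_{\mathbb R}D\big(\hat{\mathcal C}(t),\mathcal C(t)\big)\,dt\le8\,\varepsilon\,\Lambda_\rho .$$

For a Hölder function $r$, the last bound is $O(\varepsilon\log(1/\varepsilon))$.

### 2.2 Rate of convergence

Fix an integer $q\ge0$ and a smooth, compactly supported function $\psi\ge0$ that is positive on $Q$. When $1/h$ is an integer, divide $Q$ into cells $R=x_R+hQ$. Let $P_R$ be the least squares polynomial of degree at most $q$ fitted to the observations in $R$, taken of minimal norm if it is not unique. Put
$$r_{n,h}=\frac{\sum_R\psi_RP_R}{\sum_R\psi_R},\qquad \psi_R(x)=\psi\Big(\frac{x-x_R}h\Big),\qquad \gamma_n(h)=\sqrt{\frac{\log n}{nh^d}}.$$

We select $h$ by Lepskii's method [16]. Let $\mathcal H$ be the set of $h=2^{-j}$, $j\ge0$, with $nh^d\ge(\log n)^2$. Let $\hat h$ be the largest $h\in\mathcal H$ such that
$$\sup_Q|r_{n,h}-r_{n,h'}|\le4C_0\gamma_n(h')\quad\text{for all }h'\in\mathcal H,\ h'\le h.$$
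The constant $C_0$ is given by Lemma 4.1 and does not depend on $\beta$ or $L$. We denote by $\mathcal C_n(t)$ the plug-in clusters of $r_{n,\hat h}$.

**Theorem 2.2** *For all $d\ge2$, $\beta>0$ and $L>0$,*
$$\inf_{\hat{\mathcal C}}\ \sup_{\mathcal P(\beta,L)}\ \mathbb E\int_{-1}^1D\big(\hat{\mathcal C}(t),\mathcal C(t)\big)\,dt\ \asymp\ \Big(\frac{\log n}n\Big)^{\frac\beta{2\beta+d}}\log n .$$
*The infimum is over all estimators that return a clustering for each $t$. The estimator $\mathcal C_n$ attains this order for every $\beta\le q+1$ and every $L$.*

*The minimax order is the same for the clusters of a density $f$ on $Q$, estimated from an $n$-sample, over the class $\|f\|_\beta\le L$ with $L>1$. In that case the integral runs over $(0,L)$.*

It is useful to compare three integrated errors.

- For the level set alone, the integrated symmetric difference of a plug-in estimator is $\|\hat r-r\|_1$. It can be made of order $n^{-\beta/(2\beta+d)}$ (Stone [21]).
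- For deciding whether two given points share a cluster, the error is at most $\sup|\hat r-r|$ [11]. It can be made of order $\varepsilon_n$.
- For labelling the points, Theorem 2.2 shows that a further factor $\log n$ is necessary.

This last factor counts the scales of volume at which clusters can merge.

The same estimator also has a rate at almost every fixed level.

**Corollary 2.1** *Under A1 and A2 with $\beta\le q+1$, for almost every $t$,*
$$\mathbb E\,D\big(\mathcal C_n(t),\mathcal C(t)\big)=O\big(\varepsilon_n\log n\,(\log\log n)^2\big).$$

For $\beta<d$, this cannot be obtained by discarding the critical levels, since they may fill an interval (Whitney [24]). We do not claim that the iterated logarithm is optimal.

### 2.3 Choice of the level

A user may have a level in mind and accept any level close to it. After centering $Y$, we take the acceptable levels to be $I_n=(0,\delta_n)$. A procedure now returns a level $\hat t\in I_n$ and one clustering $\hat{\mathcal C}$. Set
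$$S_n=\inf_{(\hat t,\hat{\mathcal C})}\ \sup_{\mathcal P(\beta,L)}\mathbb E\,D\big(\hat{\mathcal C},\mathcal C(\hat t)\big),\qquad a^*=\frac{\beta-d}{2\beta+d}.$$

**Theorem 2.3** *Let $d\ge2$ and $\delta_n=\delta_0n^{-a}$, where $0\le a<\beta/(2\beta+d)$ and $\delta_0>0$ is small enough in terms of $\beta,d,L$.*

*(i) If $a>a^*$, then*
$$S_n\asymp\frac{\varepsilon_n\log n}{\delta_n}.$$
*This order is attained by drawing $\hat t$ uniformly in $I_n$. Moreover, for any procedures $(\hat t,\hat N)$ with $\hat t\in I_n$,*
$$\inf_{\mathcal P(\beta,L)}\mathbb P\big(\hat N=N(\hat t)\big)\longrightarrow0 .$$

*(ii) If $a<a^*$, or if $a=0$ and $\beta=d$, then*
$$S_n\asymp\frac{n^{-\beta/(2\beta+d)}}{\delta_n}.$$
*This order is attained by a plug-in procedure that uses $\beta$. For large $n$, its level set is homeomorphic to $\mathcal L(\hat t)$ with probability at least $1-n^{-2}$, uniformly over $\mathcal P(\beta,L)$.*

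In a small fixed window, the best level thus gives the rate $n^{-\beta/(2\beta+d)}$ if $\beta\ge d$, and $\varepsilon_n\log n$ if $\beta<d$. The critical case $a=a^*>0$ is not covered.

## 3 Finite sample behavior

The proof of Theorem 2.1 gives a bound that can be computed from the data. Let $g$ be continuous on $Q$. For each component $A$ of $\{g>t-\varepsilon\}$, let $A^*$ be a component of largest volume of $A\cap\{g>t+\varepsilon\}$, or the empty set if there is none. Define
$$\Gamma_g(t,\varepsilon)=\sum_A\big\{\lambda(A)-\lambda(A^*)\big\}.$$

**Proposition 3.1** *Under the assumptions of Theorem 2.1,*
$$D\big(\hat{\mathcal C}(t),\mathcal C(t)\big)\le2\Gamma_{\hat r}(t,\varepsilon)\ \text{ for every }t,\qquad \int_{\mathbb R}\Gamma_{\hat r}(t,\varepsilon)\,dt\le8\,\varepsilon\,\Lambda_\rho .$$

A uniform confidence band of half-width $\varepsilon$ therefore gives confidence bounds for the clustering error at all levels simultaneously. They remain valid at a level chosen after seeing the data. When $\beta$ and $L$ are known, inequality (4) below provides a band of half-width $O(\varepsilon_n)$, and the integrated bound then has the minimax order.

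These results also apply to the kernel estimator of [14], with $Q$ as an observation window. Assume that $r$ and $f$ are twice continuously differentiable near $Q$ and that $f>0$ there. Take a radial, compactly supported $C^1$ probability kernel and $h\asymp(\log n/n)^{1/(d+4)}$. The uniform error on $Q$ is then $O_{\mathbb P}(h^2+\gamma_n(h))$; see Einmahl and Mason [10] for the stochastic term. By Theorem 2.1, the integrated clustering error is $O_{\mathbb P}(\varepsilon_n\log n)$ with $\beta=2$. In the plane, this order is $n^{-1/3}(\log n)^{4/3}$.

## 4 Proofs

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the law in $\mathcal P(\beta,L)$, and that may differ between occurrences. Throughout, $n$ is large.

### 4.1 Proofs of Theorem 2.1 and Proposition 3.1

Comparing the levels $t-\varepsilon$ and $t+\varepsilon$ is standard [4, 20]. We combine it with a telescoping of log-volumes, in the spirit of the region-growing argument of Leighton and Rao [15].

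Both $\mathcal L(t)$ and $\{\hat r>t\}$ contain $\mathcal L(t+\varepsilon)$ and are contained in $\mathcal L(t-\varepsilon)$. Let $A$ be a component of $\mathcal L(t-\varepsilon)$ with $A^*\neq\emptyset$. The connected set $A^*$ lies in one member of $\mathcal C(t)$ and in one member of $\hat{\mathcal C}(t)$. We match these two clusters. Both lie in $A$, so the matching is one-to-one. Hence
$$D\big(\hat{\mathcal C}(t),\mathcal C(t)\big)\le2\lambda\big(\mathcal L(t-\varepsilon)\big)-2\sum_A\lambda(A^*)=2\Gamma_r(t,\varepsilon).\tag{1}$$
For $x\in A$, we have $v_{t-\varepsilon}(x)=\lambda(A)$ and $v_{t+\varepsilon}(x)\le\lambda(A^*)$. Therefore
$$\Gamma_r(t,\varepsilon)\le\int_{\mathcal L(t-\varepsilon)}\Big(1-\frac{v_{t+\varepsilon}(x)}{v_{t-\varepsilon}(x)}\Big)dx.\tag{2}$$

Let $F_t(x)=\min\{\log(1/v_t(x)),\Lambda_\rho\}$, which is nondecreasing in $t$. If $u<r(x)-\varepsilon$, the cluster of $x$ at level $u$ contains $\{y\in Q:\|y-x\|_\infty\le\rho\}$. Its volume is then at least $\rho^d$, so that
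$$F_u(x)=\log(1/v_u(x))\le\Lambda_\rho-1.$$
We claim that, for $x\in\mathcal L(t-\varepsilon)$,
$$1-\frac{v_{t+\varepsilon}(x)}{v_{t-\varepsilon}(x)}\le F_{t+2\varepsilon}(x)-F_{t-2\varepsilon}(x).\tag{3}$$
If $r(x)>t+2\varepsilon$, the inequality $1-y\le\log(1/y)$ bounds the left side by $F_{t+\varepsilon}(x)-F_{t-\varepsilon}(x)$. Otherwise $F_{t+2\varepsilon}(x)=\Lambda_\rho$, while $F_{t-2\varepsilon}(x)\le\Lambda_\rho-1$ because $t-2\varepsilon<r(x)-\varepsilon$. This proves (3).

Inequalities (1)–(3) give the first assertion of the theorem. The second follows from
$$\int_{\mathbb R}\{\Psi_\rho(t+2\varepsilon)-\Psi_\rho(t-2\varepsilon)\}\,dt\le4\varepsilon\Lambda_\rho .$$

For the proposition, note that (1) and (2) remain true when $r$ and $\hat r$ are exchanged. The cluster volumes $\hat v$ of $\hat r$ satisfy $\hat v_{t+\varepsilon}\ge v_{t+2\varepsilon}$ and $\hat v_{t-\varepsilon}\le v_{t-2\varepsilon}$. Applying (3) with $2\varepsilon$ in place of $\varepsilon$, we get
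$$\Gamma_{\hat r}(t,\varepsilon)\le\Psi_\rho(t+4\varepsilon)-\Psi_\rho(t-4\varepsilon).$$
It remains to integrate over $t$. $\square$

### 4.2 Proof of Theorem 2.2

#### 4.2.1 Preliminary results

The first lemma collects standard bounds for local polynomials.

**Lemma 4.1** *Assume A1 and A2 with $\beta\le q+1$. Let $1/h$ be an integer with $nh^d\ge(\log n)^2$. There is an event $\Omega_h$ of probability at least $1-n^{-2}$ on which*
$$\sup_Q\big(|r_{n,h}-r|+h\|\nabla r_{n,h}-\nabla r\|\big)\le C_1h^\beta+C_0\gamma_n(h).$$
*The gradient term is omitted if $\beta\le1$, and $C_0$ depends only on $d,q,\psi,f_0,f_1$. Moreover,*
$$\mathbb E\big[\mathbf 1_{\Omega_h}\|r_{n,h}-r\|_1\big]\le C\big(h^\beta+(nh^d)^{-1/2}\big).$$

**Proof of Lemma 4.1**

Let $\mathbf e$ be the vector of an orthonormal basis in $L^2(Q)$ of the polynomials of degree at most $q$, with first entry $1$. Put $\mathbf e_R(x)=\mathbf e((x-x_R)/h)$ and
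$$G_R=\frac1{nh^d}\sum_{X_i\in R}\mathbf e_R(X_i)\mathbf e_R(X_i)^\top .$$
The eigenvalues of $\mathbb EG_R$ lie in $[f_0,f_1]$. By Bernstein's inequality, those of all the $G_R$ lie in $[f_0/2,2f_1]$, except with probability $Cn e^{-c(\log n)^2}$. Condition on a design with this property. Each cell then contains at most $2f_1nh^d$ points.

Let $T_R$ be the Taylor polynomial of $r$ of degree $\ell$ at $x_R$. The coefficient vector of $P_R-T_R$ is
$$\frac{G_R^{-1}}{nh^d}\sum_{X_i\in R}\mathbf e_R(X_i)\{r(X_i)-T_R(X_i)\}+\frac{G_R^{-1}}{nh^d}\sum_{X_i\in R}\mathbf e_R(X_i)\{Y_i-r(X_i)\}.$$
The first term is $O(h^\beta)$. By Hoeffding's inequality, the coordinates of the second are sub-Gaussian with variance proxy $C/(nh^d)$, where $C$ does not depend on $\beta$ or $L$. Their mean absolute value is thus $O((nh^d)^{-1/2})$. Their maximum over all cells is $O(\gamma_n(h))$, except with probability $n^{-3}$.

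Finally, $r_{n,h}-r$ is a convex combination of the functions $P_R-r$. The weights have bounded overlap and gradients of order $1/h$. On the support of the weight of $R$, we have $|T_R-r|+h\|\nabla T_R-\nabla r\|\le Ch^\beta$. Both assertions follow. $\square$

For the lower bounds, $X$ is uniform on $Q$ and $Y\in\{-1,1\}$. We may replace the $n$-sample by a sample of Poisson size with mean $2n$. Indeed, any procedure can be applied to the first $n$ points, which are available except with probability $e^{-cn}$.

The next lemma combines Assouad's method with the usual $\chi^2$ bound for mixtures (see [22]).

**Lemma 4.2** *Let $r_0$ and $g_{p,j}$, for $p$ in a finite set and $1\le j\le J$, be bounded in absolute value by $1/2$. Assume that the sets $\{g_{p,j}\ne0\}$ are disjoint and that $3n\int g_{p,j}^2\le\log(1+J)$. Draw independent variables $\omega_p$, equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,J\}$. Observe the Poisson sample with regression function $r_0+\sum_pg_{p,\omega_p}$, where $g_{p,0}=0$.*

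*Then the $\omega_p$ are independent given the data. Let $e_p$ be the smaller of the posterior probabilities of $\{\omega_p=0\}$ and $\{\omega_p\neq0\}$. For every fixed set $G$ of indices,*
$$\mathbb P\Big(\sum_{p\in G}e_p<|G|/8\Big)\le e^{-|G|/8}.$$

**Proof of Lemma 4.2**

Given $\omega$, the data form a Poisson process. Let $\mathcal D_p$ be its restriction to $\bigcup_j\{g_{p,j}\ne0\}$. The pairs $(\omega_p,\mathcal D_p)$ are independent, and the remaining data are independent of them. Hence the posterior is a product, and the $e_p$ are independent.

Fix $p$. Under $\omega_p=0$, the likelihood ratios $Z_j$ of the alternatives $\omega_p=j$ are independent with mean $1$, and
$$\mathbb E Z_j^2=\exp\Big(2n\int\frac{g_{p,j}^2}{1-r_0^2}\Big)\le1+J .$$
Their average thus has variance at most $1$. The laws of $\mathcal D_p$ given $\omega_p=0$ and given $\omega_p\ne0$ are therefore within total variation $1/2$, which gives $\mathbb Ee_p\ge1/4$. Since $0\le e_p\le1/2$, Hoeffding's inequality concludes the proof. $\square$

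Fix a nondecreasing, piecewise polynomial function $\sigma$ of class $C^{\lceil\beta\rceil+1}$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set
$$\varphi(x)=\prod_{i=1}^d\sigma(2-|x_i|).$$
Then $\varphi=1$ on $[-1,1]^d$ and $\varphi=0$ outside $(-2,2)^d$.

The next lemma is a finite version of Whitney's example [24]. Building it as a sum of functions of one variable is an idea of Grinberg [12].

**Lemma 4.3** *Let $\beta'=\max(\beta,3/2)$, $\tau>0$, $M=2^{dm}$ with $m\ge1$, and*
$$H=\sum_{k=0}^{m-1}2^{m-k}(\tau2^{dk})^{1/\beta'}.$$
*There are disjoint cubes $Q_0,\dots,Q_{M-1}\subset[1/4,3/4]^d$ of side $2^{-m}/4$, and a piecewise polynomial function $W\ge0$ vanishing near $\partial Q$, such that $W=j\tau$ on $Q_j$ and $\|W\|_\beta\le CH^{\beta'}$.*

**Proof of Lemma 4.3**

Starting from $1/4$, place intervals $E_0,\dots,E_{2^m-1}$ of length $2^{-m}/4$ from left to right. Before $E_i$, $i\ge1$, leave a gap of length $(\tau2^{dk})^{1/\beta'}/(2H)$, where $2^k$ is the largest power of $2$ dividing $i$. There are $2^{m-1-k}$ gaps of this length, so the gaps have total length $1/4$.

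For $i=\sum_ki_k2^k$ in binary, set $\xi=\tau\sum_ki_k2^{dk}$ on $E_i$. Interpolate across the gaps with rescaled copies of $\sigma$, and extend $\xi$ by constants at both ends.

Across a gap of length $g$, the function $\xi$ rises by at most $(2Hg)^{\beta'}$. Its total rise is therefore at most $(2H)^{\beta'}$. For $1\le j\le\lceil\beta'\rceil$, its derivative of order $j$ is at most $CH^{\beta'}g^{\beta'-j}$ on that gap, and vanishes off the gaps. Since $\beta'>1$, this gives $\|\xi\|_{\beta'}\le CH^{\beta'}$.

Let $\chi\ge 0$ be a fixed piecewise polynomial cutoff, as smooth as $\sigma$, equal to $1$ on $[1/4,3/4]^d$ and to $0$ near $\partial Q$. Put
$$W(x)=\chi(x)\sum_{l=1}^d2^{l-1}\xi(x_l).$$
On $E_{i^{(1)}}\times\dots\times E_{i^{(d)}}$, the value $W/\tau$ is the integer obtained by interlacing the binary digits of $i^{(1)},\dots,i^{(d)}$. Each of $0,\dots,M-1$ occurs exactly once. $\square$

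The following proposition is the core of the lower bounds.

**Proposition 4.1** *Let $\delta_n$ be as in Theorem 2.3, with $a>a^*$. There are numbers $0\le t_n\to0$ and finitely many functions $r_\omega\ge0$, vanishing near $\partial Q$ and satisfying $\|r_\omega\|_\beta\le\min(L,1)/4$, with the following property.*

*Let $\mu$ be a constant with $|\mu|\le1/4$, and let the regression function be $\mu+r_\omega$. Then every procedure with $\hat t\in\mu+t_n+I_n$ satisfies*
$$\max_\omega\mathbb E\,D\big(\hat{\mathcal C},\mathcal C(\hat t)\big)\ge c\,\frac{\varepsilon_n\log n}{\delta_n},\qquad \min_\omega\mathbb P\big(\hat N=N(\hat t)\big)=o(1).$$

**Proof of Proposition 4.1**

Hiding a change of connectivity among many possible positions is a known device for cluster trees [8, 23]. Here we arrange such changes at about $\log n$ nested scales, so that every level meets all of these scales.

*Step 1: parameters.* Put $b=(\log n/n)^{1/(2\beta+d)}$ and $\tau=c_0b^\beta=c_0\varepsilon_n$, where $c_0\le 1$ is a small constant. Let $M=2^{dm}$ be minimal with $M\tau\ge2\delta_n$, and let $s=2^{-m}/4$. Since $\delta_n/\tau\to\infty$, we have
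$$M\tau\le2^{d+1}\delta_n,\qquad s^d\asymp\tau/\delta_n,\qquad (s/b)^d=n^{a-a^*+o(1)}.$$
Set $w=\sqrt{sb}$, so that $s/w=w/b=n^{\kappa+o(1)}$ with $\kappa=(a-a^*)/(2d)>0$. Define
$$K=\Big\lfloor\log_2\frac s{8w}\Big\rfloor\asymp\log n,\qquad J=\lfloor w/b\rfloor,\qquad t_n=K\tau=o(\delta_n).$$

Take $W$ and the cubes $Q_j$ from Lemma 4.3. If $\beta<d$, then $\beta'<d$ and the sum defining $H$ is geometric, so $H^{\beta'}\le CM\tau\le C\delta_0$. If $\beta\ge d$, then $H\le m2^m\tau^{1/\beta}\le Cmb/s\to0$. In both cases $\|W\|_\beta\le\min(L,1)/8$ for small $\delta_0$.

*Step 2: nested cubes and bridges.* The $Q_j$ are the cubes of generation $0$. From each cube of generation $k-1$, remove a margin of width $w$, and divide what remains into $2^d$ equal cubes. These form generation $k$. For $k\le K$, their side $s_k$ satisfies
$$s_k\ge s2^{-k}-2w\ge\tfrac34s2^{-k}\ge6w.$$

For a cube $B=\prod_iB_i$ of generation $1\le k\le K$, put
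$$u_B(x)=\prod_i\sigma\big(\operatorname{dist}(x_i,\mathbb R\setminus B_i)/b\big).$$
This function vanishes outside the interior of $B$. It equals $1$ on the *core* $B^\circ$, obtained from $B$ by removing a margin of width $b$. Note that $\lambda(B^\circ)\ge(s2^{-k-1})^d$.

Group the children of each cube into pairs $p=\{B,B'\}$ that are adjacent in the first coordinate. On the common face of $B$ and $B'$, choose $J$ points $z_{p,j}$ at mutual sup-distance at least $4b$, and at distance at least $3b$ from the edge of the face. This is possible because $d\ge2$ and $s_k\ge6w$. Define the *bridges*
$$g_{p,j}(x)=\tau\,\{1-u_B(x)-u_{B'}(x)\}\,\varphi\big((x-z_{p,j})/b\big).$$
Such a bridge is nonzero only in the interior of $B\cup B'$ and outside the two cores. The sets $\{g_{p,j}\ne0\}$ are therefore disjoint. Also,
$$3n\int g_{p,j}^2\le3\cdot4^dc_0^2\log n\le\log(1+J)$$
as soon as $3\cdot4^dc_0^2<\kappa$.

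For $\omega_p\in\{0,\dots,J\}$, define
$$U_k=\sum_Bu_B+\tau^{-1}\sum_pg_{p,\omega_p},\qquad r_\omega=W+\tau\sum_{k=1}^KU_k,$$
where the sums in $U_k$ run over generation $k$. We have $0\le U_k\le1$. Moreover, $U_k=1$ within distance $w/2$ of any point where some $U_l$ with $l>k$ is positive.

*Step 3: smoothness.* By the last property, at most one of the $U_k$ is nonconstant on any ball of diameter $w/2$. Hence the derivatives of $U=\tau\sum_kU_k$ of order $1\le j\le\ell+1$ are bounded by $Cc_0b^{\beta-j}$. Also $\sup U\le K\tau\to0$. For $\beta>1$, these bounds give $\|U\|_\beta\le Cc_0$.

For $\beta\le1$, the same conclusion follows from two estimates. If $\|x-y\|\le w/2$, then
$$|U(x)-U(y)|\le Cc_0b^\beta\min(1,\|x-y\|/b).$$
Otherwise, $|U(x)-U(y)|\le K\tau=o(w^\beta)$. In all cases, $\|r_\omega\|_\beta\le\min(L,1)/4$ for small $c_0$.

*Step 4: the clusters.* Let $t\in\mu+t_n+I_n$, and write $t=\mu+(i+\theta)\tau$ with $i$ an integer and $0\le\theta<1$. Then $K\le i\le M-1$. By the last property of Step 2,
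$$\mathcal L(t)\cap Q_{i-k+1}=\{U_k>\theta\}\cap Q_{i-k+1},\qquad 1\le k\le K.$$
Call *active* the pairs of generation $k$ in $Q_{i-k+1}$, for $1\le k\le K$. Outside these pairs, $\mathcal L(t)$ does not depend on $\omega$. Indeed, it contains $Q_j$ for $j>i$, it misses $Q_j$ for $j\le i-K$, and $r_\omega=W$ outside $\bigcup_j Q_j$.

Let $p=\{B,B'\}$ be active, of generation $k$. The function $U_k$ vanishes on the boundary of $B\cup B'$. The set $\{u_B>\theta\}$ contains $B^\circ$, and it is connected because $u_B$ does not decrease as a point moves towards the center of $B$. If $\omega_p=0$, the pair therefore holds exactly two clusters, one around each core.

If $\omega_p=j\neq0$, the pair holds exactly one cluster. To see this, write $z=z_{p,j}$. We have $U_k=1$ on the segment through $z$, in the first coordinate direction, that joins the two cores. Within $z+(-2b,2b)^d$, the function $u_B+u_{B'}$ depends only on $x_1$. Moving the other coordinates towards those of $z$ therefore does not decrease $U_k$, and it leads to this segment.

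It follows that
$$N(t)=N_0(t)-\#\{p\text{ active}:\omega_p\ne0\},$$
where $N_0(t)$ is the number of clusters when $\omega=0$. This number is finite, since the corresponding level set is semialgebraic.

*Step 5: reduction to tests.* Given a clustering $\hat{\mathcal C}$, declare an active pair "bridged" if one member of $\hat{\mathcal C}$ contains more than half of each of its cores.

Fix a matching between $\mathcal C(t)$ and $\hat{\mathcal C}$, and let $T$ be the union of the intersections of matched clusters. The cost of this matching is at least $\lambda(\mathcal L(t)\setminus T)$. Suppose that
$$\lambda\big((B^\circ\cup B'^\circ)\setminus T\big)<\lambda(B^\circ)/2.$$
Then more than half of each core lies in the partner of its true cluster. The two partners coincide exactly when $\omega_p\neq0$, so the declaration is correct. The cores of the active pairs are disjoint, and hence
$$D\big(\hat{\mathcal C},\mathcal C(t)\big)\ge\sum_{p\text{ active}}\tfrac12\lambda(B^\circ)\,\mathbf 1\{\text{the declaration for }p\text{ is wrong}\}.$$

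*Step 6: conclusion.* Draw $\omega$ as in Lemma 4.2. Each $Q_j$ contains $2^{dk-1}$ pairs of generation $k$. Let $\mathcal E$ be the event that $\sum e_p\ge2^{dk-4}$ over each of these groups, for all $j$ and all $K/2\le k\le K$. Since $2^K=n^{\kappa+o(1)}$,
$$\mathbb P(\mathcal E^c)\le MK\exp\big(-2^{dK/2-4}\big)\to0 .$$

Condition on the data and on any randomization. Then $\hat t$, $\hat{\mathcal C}$ and $\hat N$ are fixed, and the declaration for $p$ is wrong with probability at least $e_p$. On $\mathcal E$, whatever the value of $\hat t$, the posterior expected error is at least
$$\sum_{K/2\le k\le K}\tfrac12(s2^{-k-1})^d\,2^{dk-4}\ge cKs^d\ge c\,\frac{\varepsilon_n\log n}{\delta_n}.$$
This proves the first assertion.

For the second, we use the Kolmogorov–Rogozin inequality [17, Chapter 2]. It implies that a sum of independent Bernoulli variables with parameters $\pi_p$ has no atom larger than $C(\sum_p\min\{\pi_p,1-\pi_p\})^{-1/2}$. By Step 4, the posterior probability of $\{\hat N=N(\hat t)\}$ is thus at most $C2^{-dK/2}$ on $\mathcal E$. $\square$

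#### 4.2.2 Proof of Theorem 2.2

*Upper bound.* Let $h_*$ be the largest $h\in\mathcal H$ with $C_1h^\beta\le C_0\gamma_n(h)$. Then $\gamma_n(h_*)\asymp\varepsilon_n$. On $\bigcap_{h\in\mathcal H}\Omega_h$, every $h\le h_*$ in $\mathcal H$ satisfies $\sup_Q|r_{n,h}-r|\le2C_0\gamma_n(h)$, and so $\hat h\ge h_*$. Hence, with probability at least $1-1/n$,
$$\sup_Q|r_{n,\hat h}-r|\le6C_0\gamma_n(h_*)\le C\varepsilon_n.\tag{4}$$
On this event, apply Theorem 2.1 with $\varepsilon=C\varepsilon_n$ and $\rho=c\,\varepsilon_n^{1/\min(\beta,1)}$. Off this event, use $D\le2$.

*Lower bound.* Choose $a$ with $\max(0,a^*)<a<\beta/(2\beta+d)$. Given an estimator $\hat{\mathcal C}(\cdot)$, draw $\hat t$ uniformly in $t_n+I_n$ and return $\hat{\mathcal C}(\hat t)$. Proposition 4.1 with $\mu=0$ gives
$$\max_\omega\mathbb E\int_{t_n}^{t_n+\delta_n}D\big(\hat{\mathcal C}(t),\mathcal C(t)\big)\,dt\ge c\,\varepsilon_n\log n.\tag{5}$$

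*Densities.* For the upper bound, take
$$P_R(x)=\frac1{nh^d}\sum_{X_i\in R}\mathbf e_R(X_i)^\top\mathbf e_R(x).$$
Its mean is the $L^2(R)$ projection of $f$ on the polynomials of degree at most $q$. The coefficients of this projection are within $Ch^\beta$ of those of the Taylor polynomial. Bernstein's inequality then gives the uniform bound of Lemma 4.1, with $C_0$ depending on an upper bound for $f$. The rest of the argument is unchanged.

For the lower bound, write $x=(x_1,x')$ and extend $r_\omega$ by zero. Under the regression law with mean $r_\omega$, the point $\big((X_1+\mathbf 1_{\{Y=-1\}})/2,\ X'\big)$, where $X=(X_1,X')$, has density
$$f_\omega(x)=1+r_\omega(2x_1,x')-r_\omega(2x_1-1,x').$$
Since $L>1$, we have $\|f_\omega\|_\beta\le L$ if Proposition 4.1 is applied with a small enough Hölder radius.

For $t>0$, the set $\{f_\omega>1+t\}$ is the image of $\{r_\omega>t\}$ under $x\mapsto(x_1/2,x')$. Restrict a clustering for $f_\omega$ to $\{x_1\le1/2\}$ and stretch it back. This gives a clustering for $r_\omega$ with at most twice the error. The lower bound follows from (5). $\square$

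#### 4.2.3 Proof of Corollary 2.1

For $j\ge1$, let $\nu_j$ be the Stieltjes measure of $\Psi_{\rho_j}$, where $\rho_j=\exp(-2^j)$. Its mass is at most $C2^j$. Let $\nu_j^*$ be its Hardy–Littlewood maximal function. By the weak type inequality, the set of $t$ where $\nu_j^*(t)>A2^jj^2$ for some $j$ has measure at most $C/A$. Hence
$$A(t)=\sup_j\frac{\nu_j^*(t)}{2^jj^2}$$
is finite for almost every $t$.

On the event (4), Theorem 2.1 applies with $\varepsilon=C\varepsilon_n$ and $\rho=\rho_j$, for some $j$ with $2^j\asymp\log n$. It gives
$$D\big(\mathcal C_n(t),\mathcal C(t)\big)\le CA(t)\,\varepsilon_n2^jj^2.$$
The complement of this event contributes at most $2/n$ to the expectation. $\square$

### 4.3 Proof of Theorem 2.3

In part (i), the upper bound follows from Theorem 2.2 by drawing $\hat t$ uniformly in $I_n$. The other assertions are Proposition 4.1 with $\mu=-t_n$.

We turn to part (ii), where $\beta\ge d\ge2$. Take $q\ge\beta-1$ and put
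$$h=\lceil n^{1/(2\beta+d)}\rceil^{-1},\qquad \eta=h^\beta\log n,\qquad \hat r=r_{n,h},\qquad u=\hat r-r.$$
On $\Omega_h$, we have $|u|+h\|\nabla u\|\le\eta$.

The faces $F$ of $Q$ are taken to be closed and of all dimensions $0,\dots,d$. We write $\nabla_F$ for the gradient along $F$, which is zero at a vertex. Let $V(g,\eta)$ be the set of levels $t$ such that
$$|g(x)-t|\le\eta\quad\text{and}\quad\|\nabla_Fg(x)\|\le\eta/h$$
for some face $F$ and some $x\in F$.

**Lemma 4.4** *Under the assumptions of part (ii), $V(r,2\eta)$ has measure $o(\delta_n)$, uniformly over $\|r\|_\beta\le L$.*

**Proof of Lemma 4.4**

Suppose first that $a<a^*$. We use Yomdin's theorem [25, Chapter 1]: for a polynomial on a ball of radius $\rho$, the values at points where the gradient has norm at most $\gamma$ can be covered by $C$ intervals of length $\gamma\rho$. Here $C$ depends only on the degree and the dimension.

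Divide each face into at most $h^{-d}$ cells of side $h$. On each cell, a Taylor polynomial approximates $r$ within $\eta$, and its gradient approximates $\nabla_Fr$ within $\eta/h$. Each cell therefore contributes at most $C\eta$. The total is at most $Ch^{\beta-d}\log n=o(\delta_n)$.

Suppose now that $\beta=d$ and $a=0$. By the theorem of Bates [2], the critical values of a real $C^{j-1,1}$ function on an open subset of $\mathbb R^j$ form a null set. Apply it to the relative interiors of the faces. For $\|r\|_\beta\le L$, the compact set $V_0(r)$ of critical values of the restrictions of $r$ to the faces is then null.

If the lemma failed, it would fail along a sequence $r^{(n)}$. By the Arzelà–Ascoli theorem, we may assume that $r^{(n)}$ converges in $C^1(Q)$ to some $r$ with $\|r\|_\beta\le L$. Since $\eta/h\to0$, compactness shows that $V(r^{(n)},2\eta)$ eventually lies in any given neighborhood of $V_0(r)$. Its measure thus tends to $0$, a contradiction. $\square$

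**Lemma 4.5** *On $\Omega_h$, if $t\notin V(\hat r,\eta)$, then $\{\hat r>t\}$ is homeomorphic to $\mathcal L(t)$, and the plug-in clusters satisfy*
$$D\big(\hat{\mathcal C}(t),\mathcal C(t)\big)=\lambda\big(\{\hat r>t\}\triangle\mathcal L(t)\big).$$

**Proof of Lemma 4.5**

We use the classical isotopy argument. For $0\le s\le1$, let $r_s=r+su$, and let $Z=\{(x,s):r_s(x)=t\}$. Define a vector field $\mathbf w$ by
$$\mathbf w_i(x,s)=x_i(1-x_i)\,\partial_ir_s(x).$$

Let $(x,s)\in Z$, and let $F$ be the smallest face containing $x$. Then $|\hat r(x)-t|\le\eta$, so
$$\|\nabla_F\hat r(x)\|>\eta/h\ge\|\nabla u(x)\|.$$
Hence $\nabla_Fr_s(x)\ne0$. It follows that $\mathbf w\cdot\nabla r_s>0$ on the compact set $Z$.

Let $\zeta$ be a Lipschitz cutoff, equal to $1$ near $Z$ and supported where $\mathbf w\cdot\nabla r_s>0$. The field
$$-\,\zeta\,u\,\frac{\mathbf w}{\mathbf w\cdot\nabla r_s}$$
is Lipschitz because $\beta\ge2$, and it is tangent to every face. Its flow $\Phi_s$ therefore consists of homeomorphisms of $Q$.

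Along a trajectory, the derivative of $r_s$ is $(1-\zeta)u$, which vanishes near $Z$. A trajectory thus either stays in $Z$ or never meets it. Consequently $\Phi_s(\mathcal L(t))=\{r_s>t\}$, which proves the first assertion.

Match each cluster $A$ with $\Phi_1(A)$. If $x\in A$ and $\hat r(x)>t$, then $r_s(x)>t$ for all $s$. So $s\mapsto\Phi_s^{-1}(x)$ is a path in $\mathcal L(t)$ starting at $x$, and $x\in\Phi_1(A)$. The matched intersections thus cover $\mathcal L(t)\cap\{\hat r>t\}$, which proves the second assertion. $\square$

*Upper bound in (ii).* Draw $\hat t$ uniformly in $I_n\setminus V(\hat r,\eta)$ if this set has measure at least $\delta_n/2$, and uniformly in $I_n$ otherwise. Return the plug-in clusters of $\hat r$ at level $\hat t$.

On $\Omega_h$ we have $V(\hat r,\eta)\subset V(r,2\eta)$, so the first case occurs by Lemma 4.4. Lemma 4.5 then gives the homeomorphism. Together with Lemma 4.1, it also gives
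$$\mathbb E\,D\big(\hat{\mathcal C}(\hat t),\mathcal C(\hat t)\big)\le\frac2{\delta_n}\mathbb E\big[\mathbf 1_{\Omega_h}\|u\|_1\big]+\frac2{n^2}\le C\,\frac{h^\beta}{\delta_n}.$$

*Lower bound in (ii).* Let $r_0(x)=\delta_n(3x_1-1)$ and $\tau=c_0h^\beta$. Consider the points
$$z=h\,(4k_1+k_2,\ 4k_2,\dots,4k_d),\qquad k\in\mathbb Z^d,$$
such that $z+(-2h,2h)^d\subset Q$. These cubes are disjoint. Apply Lemma 4.2 with $J=1$ and $g_z(x)=\tau\varphi((x-z)/h)$. For small $c_0$ and $\delta_0$, its assumptions hold and all the regression functions satisfy A2.

For each integer $i$ with $ih\in[1/4,3/4]$, the row $\{z:z_1=ih\}$ has at least $ch^{1-d}$ points. Since $d\ge2$, with probability tending to one every such row satisfies $\sum e_z\ge ch^{1-d}$.

Given $t\in I_n$, put $y=(1+t/\delta_n)/3$ and choose a row with $|ih-y|\le h/2$. For $z$ in this row, define
$$T_z=\big\{x\in z+[-h,h]^d:\ y-\tau/(3\delta_n)<x_1<y\big\}.$$
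Since $a\le a^*$, we have $\tau/\delta_n=O(h^d)=o(h)$. Hence $\lambda(T_z)=(2h)^{d-1}\tau/(3\delta_n)$.

The set $T_z$ lies in $\mathcal L(t)$ if $\omega_z=1$, and is disjoint from $\mathcal L(t)$ if $\omega_z=0$. For any estimated set, the posterior expected volume of its symmetric difference with $\mathcal L(t)$ within $T_z$ is therefore at least $e_z\lambda(T_z)$.

Summing over the row, we find that, with probability tending to one, the posterior expected error is at least $c\tau/\delta_n$ for every choice of $\hat t\in I_n$. Thus $S_n\ge c\,h^\beta/\delta_n$. $\square$
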